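# The Optimal Error Constant of Two-Time-Scale Linear Stochastic Approximation over All Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean squared error of linear two-time-scale stochastic approximation (SA) is known to leading order when the step sizes decay polynomially. We determine the best leading constant over all convergent deterministic schedules whose step-size ratio is bounded below, under Markovian and multiplicative noise. This constant is the squared length of a shortest path in a sub-Riemannian-type geometry. The Polyak-Ruppert constant is the squared length of the straight segment with the same endpoints. With separated time scales and no known horizon, we prove that the classical step $\beta/k$ is exactly optimal. With a known horizon, varying the step-size ratio can beat both single-time-scale and two-time-scale SA by an arbitrarily large factor.

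We then let the step sizes depend on the data. For independent noise and a non-scalar matrix, one small adaptive step size can make the last iterate as efficient as Polyak-Ruppert averaging if and only if the dimension is at most four. For well-conditioned problems, its advantage over the best deterministic schedule vanishes as the dimension grows. With two adaptive step sizes and a rank condition, the slow variable can be made efficient in every dimension.

## 1 Introduction

Linear two-time-scale SA solves a system $Az=b$, where $z=(y,x)\in\mathbb R^{d_y}\times\mathbb R^{d_x}$, through the recursion
$$z_{k+1}=z_k+D_k\big(b(O_k)-A(O_k)z_k\big),\qquad D_k=\operatorname{diag}(\beta_kI,\ \alpha_kI). \tag{1}$$
Here $\{O_k\}$ is a Markov chain. Haque, Khodadadian and Maguluri [HKM24] found the exact leading term of the mean squared error for polynomial step sizes. They also asked how the step sizes should be chosen, and whether the time scales should be separated at all.

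Comparing a few parametric families cannot settle these questions. That requires a lower bound which holds for arbitrary step sizes and has the right constant. Our contributions are as follows.

1. **Optimal constant:** We identify the smallest value of $\lim_n n\,\mathbb E|y_n-y^*|^2$ over deterministic schedules as a squared distance (Theorem 1). The schedules need not be monotone or slowly varying.
2. **Choice of step size:** For fixed ratios and for separated time scales, the distance is an explicit integral (Corollary 2). Without a known horizon, the schedule of [HKM24] with the best $\beta$ is optimal among all two-time-scale schedules (Theorem 3).
3. **Single-time-scale vs two-time-scale:** Both can be arbitrarily far from optimal on the same problem (Proposition 4).
4. **Adaptive step sizes:** We determine when data-dependent step sizes can replace averaging (Theorems 5–7). The critical dimension is four.

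Section 2 reviews related work and Section 3 formulates the problem. Section 4 states the results, Section 5 explains the main ideas, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Prescribed step sizes:** The asymptotic covariance of (1) was obtained in [KT04] and, for Markovian noise, in [HDE24]. Finite-time bounds appear in [KMN+20] and, with the tight constant, in [HKM24]. Averaging attains the optimal covariance [PJ92, MP06].

**Optimized step sizes:** The closest results concern least squares with one step size and independent data. Ge et al. [GKKN19] show that geometric step decay loses only logarithmic factors, whereas every horizon-free schedule can lose nearly a factor of the condition number. Pan et al. [PYZ22] adapt the schedule to the spectrum. These bounds hold up to constants or logarithms. Condat and Richtárik [CR26] obtain exact worst-case bounds over a class of convex problems. Our constants are exact on each instance.

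Step-size design has also been treated as optimal control of continuous-time models [LTE17, LWC+26]. The variational calculation for one step size belongs to that line of work, and the passage from energy to length is classical in geometry [Mon02]. What we add is the geometry of two step sizes and matching lower bounds for the recursion itself.

**Adaptive step sizes:** An adaptive scalar gain is efficient in dimension one [Ven67, LR79]. The multivariate versions use matrix gains [Wei87]. We know of no earlier characterization of when a scalar gain suffices.

## 3 Problem Formulation

Let $d=d_x+d_y$ and write $A$ in blocks $A_{ij}$. We allow $d_x=0$, which gives ordinary linear SA.

**Assumption 1.** With $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$, the matrices $-A_{22}$ and $-\Delta$ are Hurwitz.

**Assumption 2.** The chain $\{O_k\}$ is finite, irreducible and aperiodic, with kernel $P$ and stationary law $\mu$. The $\mu$-means of $A(\cdot)$ and $b(\cdot)$ are $A$ and $b$.

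Put $z^*=A^{-1}b$, $e_k=z_k-z^*$ and $\tilde b(o)=b(o)-A(o)z^*$. Define
$$\Gamma=\lim_n \tfrac1n\operatorname{Cov}\Big(\sum_{k<n}\tilde b(O_k)\Big),\qquad \Gamma_\Delta=(I,\,-A_{12}A_{22}^{-1})\,\Gamma\,(I,\,-A_{12}A_{22}^{-1})^\top,$$
and let $\Gamma^x$ be the lower right block of $\Gamma$.

We will use the main theorem of [HKM24] in the following form. Suppose $\alpha_k=\alpha/(k+K_0)^\xi$ with $1/2<\xi<1$, and $\beta_k=\beta/(k+K_0)$ with $-(\Delta-I/(2\beta))$ Hurwitz. Then $\mathbb E|e_k|^2\to0$ and
$$k\,\mathbb E|y_k-y^*|^2\to\beta\operatorname{tr}\Sigma^y(\beta),\qquad \Big(\Delta-\frac I{2\beta}\Big)\Sigma^y+\Sigma^y\Big(\Delta-\frac I{2\beta}\Big)^{\!\top}=\Gamma_\Delta. \tag{2}$$

Lower bounds require enough noise.

**Assumption 3.** $\Gamma^x\succ0$, and the columns of $\binom{A_{11}}{A_{21}}$ lie in the range of $\Gamma$.

This holds if $\Gamma\succ0$, and also for the singular $\Gamma$ of Section 4.4. It implies $\Gamma_\Delta\succ0$: if a row vector $(u,-uA_{12}A_{22}^{-1})$ annihilates $\Gamma$, then $u\Delta=0$.

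Fix a nonzero matrix $L$ with $d$ columns. The main case is $L=(I,0)$, which selects $y$. The risk is
$$\mathcal R_n=\sup_{|e_0|\le1}\mathbb E|Le_n|^2.$$

**Definition 1.** A *plan* specifies, for each horizon $n$, deterministic step sizes $\alpha_k,\beta_k\in[0,\,1/(2\max_o\|A(o)\|)]$ for $k<n$. We require that
$$\|D_k\|+\sup_{|e_0|\le1}\mathbb E|e_k|^2\to0\quad\text{as }k\to\infty,\text{ uniformly in }n>k.$$

Thus the steps vanish and the iterates converge, at any rate.

For $0<\kappa_-\le\kappa_+\le\infty$ with $\kappa_-$ finite, define the convex cone
$$\mathcal K=\mathcal K[\kappa_-,\kappa_+]=\{\operatorname{diag}(\beta I,\alpha I):\ \beta\ge0,\ \kappa_-\beta\le\alpha\le\kappa_+\beta\}.$$
The last constraint is dropped when $\kappa_+=\infty$. A plan *lies in* $\mathcal K$ if $D_k\in\mathcal K$ for all large $k$, uniformly in $n$. We write $D^\kappa=\operatorname{diag}(I,\kappa I)$ and $A_\kappa=D^\kappa A$.

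## 4 Main Results

Give matrices of the same shape as $L$ the seminorm $\|G\|_*=\|GA^{-1}\Gamma^{1/2}\|_F$.

**Definition 2.** A *horizontal path* is a solution of
$$\dot G=-G\,D(t)\,A,\qquad G(0)=L,$$
on an interval $[0,T]$, where $D(t)\in\mathcal K$ is piecewise constant. Its length is $\int_0^T\|\dot G\|_*\,dt$ and its *slow time* is $s(t)=\int_0^t\beta$. The distance from $L$ to zero is
$$\ell(\mathcal K)=\sup_{\varepsilon>0}\ \inf\{\operatorname{length}(G):\ G\text{ is horizontal and }\|G(T)\|\le\varepsilon\}.$$

This is a sub-Riemannian distance, except that the velocities lie in a cone and the norm may be degenerate.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) Every plan in $\mathcal K$ satisfies $\liminf_n n\mathcal R_n\ge\ell(\mathcal K)^2$.*

*(b) Suppose $-A_\kappa$ is Hurwitz for some $D^\kappa\in\mathcal K$, which is automatic when $\kappa_+=\infty$. Then $\ell(\mathcal K)<\infty$, and for each $\varepsilon>0$ some plan in $\mathcal K$ satisfies $\limsup_n n\mathcal R_n\le\ell(\mathcal K)^2+\varepsilon$.*

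**Comparison with averaging:** The straight segment from $L$ to $0$ has squared length
$$\|L\|_*^2=\operatorname{tr}(LA^{-1}\Gamma A^{-\top}L^\top),$$
which is the Polyak-Ruppert constant. The price of using the last iterate is therefore the squared ratio of the shortest horizontal path to the segment.

### 4.1 Choice of step size

Let $v(s)=\|e^{-s\Delta}\Gamma_\Delta^{1/2}\|_F$ and $\ell_\infty=\int_0^\infty v(s)\,ds$.

**Corollary 2.** *Under Assumptions 1–3, if $-A_\kappa$ is Hurwitz, then*
$$\ell(\mathcal K[\kappa,\kappa])=\int_0^\infty\|Le^{-sA_\kappa}D^\kappa\Gamma^{1/2}\|_F\,ds.$$
*For $L=(I,0)$, both $\ell(\mathcal K[\kappa,\kappa])$ and $\ell(\mathcal K[\kappa,\infty])$ tend to $\ell_\infty$ as $\kappa\to\infty$. In particular, every plan with $\beta_k=o(\alpha_k)$, uniformly in $n$, satisfies $\liminf n\mathcal R_n\ge\ell_\infty^2$.*

The near-optimal plans spend samples in proportion to arc length, so they need to know $n$. The next result treats schedules that do not.

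**Theorem 3.** *Let Assumptions 1–3 hold and let $L=(I,0)$. If the step sizes of a plan do not depend on $n$ and satisfy $\beta_k=o(\alpha_k)$, then*
$$\limsup_n n\mathcal R_n\ \ge\ \min_{\beta>0}\ \beta\int_0^\infty v(s)^2e^{s/\beta}\,ds\ =\ \min_\beta\ \beta\operatorname{tr}\Sigma^y(\beta).$$
*The last minimum is over the values of $\beta$ allowed in (2).*

By (2), the bound is attained. Cyclic schedules and warm restarts therefore cannot improve on $\beta/k$ in this sense. The case $d_x=0$ gives the same conclusion for the Robbins-Monro recursion.

### 4.2 Single Time-Scale vs Two-Time-Scale

**Proposition 4.** *There are $\kappa_0>0$ and problems indexed by $\epsilon>0$, satisfying Assumptions 1–3 with $d_x=d_y=2$ and $L=(I,0)$, such that as $\epsilon\to0$,*
$$\inf_{\kappa>0}\ell(\mathcal K[\kappa,\kappa])\to\infty,\qquad \ell_\infty\to\infty,\qquad \ell(\mathcal K[\kappa_0,\infty])=O(1).$$

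The good plan alternates between phases in which $y$ is the faster variable and phases in which $x$ is.

### 4.3 Adaptive step sizes vs Polyak-Ruppert averaging

A *rule* chooses, for each horizon $n$, nonnegative step sizes at time $k$ as functions of $z_0,O_0,\dots,O_{k-1}$. For $k\ge n/2$ the steps must be at most $\delta_n/\sqrt n$, for some deterministic $\delta_n\to0$. This is the analogue of the condition $\xi>1/2$ in (2).

A rule is *efficient* if
$$\sqrt n\,(z_n-z^*)=A^{-1}\frac1{\sqrt n}\sum_{k<n}\tilde b(O_k)+o_P(1), \tag{3}$$
which is the expansion of the Polyak-Ruppert average.

In Theorems 5 and 6 there is one step size, $D_k=\eta_kI$. The $O_k$ are independent with law $\mu$, the matrix $-A$ is Hurwitz, and $\Gamma\succ0$.

**Theorem 5.** *An efficient rule exists if and only if $d\le4$ or $A$ is a multiple of the identity. When one exists, it can be chosen without knowledge of $z^*$. The impossibility holds even for rules that know $z^*$.*

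In high dimension, adaptive rules obey the lower bound for deterministic plans, including its constant.

**Theorem 6.** *For all $\Lambda\ge1$ and $\theta>0$ there is $d_0$ with the following property. Suppose $d\ge d_0$, $z_0\ne z^*$, and*
$$\|A\|\le\Lambda,\qquad \Lambda^{-1}I\preceq\Gamma\preceq\Lambda I,\qquad \|e^{-sA}\|\le\Lambda e^{-s/\Lambda}\ \ (s\ge0).$$
*Then every rule with $\eta_k\le\delta_n/\sqrt n$ for all $k<n$, even one that knows $z^*$, satisfies*
$$\liminf_n n\,\mathbb E|z_n-z^*|^2\ge(1-\theta)\Big(\int_0^\infty\|e^{-sA}\Gamma^{1/2}\|_F\,ds\Big)^2.$$

A coupled variable with its own step size removes the restriction on the dimension.

**Theorem 7.** *Let Assumptions 1 and 2 hold, with $\Gamma^x\succ0$ and $\operatorname{rank}A_{12}=d_y$. There is a rule for $(\alpha_k,\beta_k)$, not using $z^*$, for which the $y$-component of (3) holds.*

The rules constructed for Theorems 5 and 7 steer the iterate toward an auxiliary estimate. They mark the limits of what step sizes can do, and are not proposed as practical algorithms.

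### 4.4 Application in Reinforcement Learning

Consider GTD, GTD2 and TDC [SMP+09], written in the form (1) as in [HKM24]. Suppose the TD matrix $M$ is invertible. Suppose also that the feature covariance $C_\phi$ and the long-run covariance $\Gamma_{\rm TD}$ of the TD update at its fixed point are positive definite.

For GTD and GTD2, the noise has the form $(0,u)$ and the first block column of $A$ is $\binom0M$. For TDC, these are $(u,u)$ and $\binom MM$. Hence Assumption 3 holds. The matrix $\Delta$ is $M^\top M$ or $M^\top C_\phi^{-1}M$. In every case $\Gamma_\Delta=\Delta\Sigma^*\Delta$, where $\Sigma^*=M^{-1}\Gamma_{\rm TD}M^{-\top}$.

**Corollary 8.** *Theorems 1 and 3 apply to these algorithms. If $\chi$ is the condition number of $\Delta$, then*
$$\ell_\infty^2\le2\big(1+\log(1+\chi)\big)\operatorname{tr}\Sigma^*,\qquad \min_\beta\beta\operatorname{tr}\Sigma^y(\beta)\ge\frac{\operatorname{tr}(\Delta\Sigma^*)}{4\lambda_{\min}(\Delta)}.$$

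The second bound approaches $\frac\chi4\operatorname{tr}\Sigma^*$ when $\Sigma^*$ concentrates on the top eigenspace of $\Delta$. The constants of [HKM24] can then be improved by a factor of order $\chi/\log\chi$.

## 5 Proof Sketch

### 5.1 Why the constant is a length

Suppose first that the noise is additive and independent. Define $G_n=L$ and $G_k=G_{k+1}(I-D_kA)$. Then
$$\mathbb E|Le_n|^2=|G_0e_0|^2+\sum_{k<n}\|G_{k+1}-G_k\|_*^2.$$
The first term forces $G_0\approx0$. By Cauchy-Schwarz, the second is at least $1/n$ times the squared length of the polygon $(G_k)$.

### 5.2 Handling the Markovian noise

For irregular step sizes, the variance of a weighted noise sum is not determined by $\Gamma$. We instead correlate $Le_n$ with a martingale whose weights are constant on blocks. This bounds the length of a coarsened polygon. Convexity of $\mathcal K$ and stability of $A_{22}$ show that this polygon is close to a horizontal path, even when $\sum\alpha_k$ is unbounded.

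### 5.3 Why the critical dimension is four

Take $\Gamma=I$ and consider the precision $|e|^{-2}$. Its Laplacian is $-2(d-4)|e|^{-4}$. For $d\ge5$, noise reduces the expected precision, so each sample adds a bounded amount whatever the step size. For $d\le4$ there is no such penalty, and $o(n)$ samples suffice to search for any nearby point.

## 6 Conclusion and Future Directions

We determined the best error constant that deterministic step sizes can achieve in (1), and when adaptive step sizes can match averaging. The results concern leading terms, and the optimal plans depend on $A$ and $\Gamma$. We have not obtained convergence rates toward these constants. Two further open problems are to remove the condition $\kappa_->0$ and to extend Theorems 5 and 6 to Markovian noise, where a rule can partly predict the next sample.

## References

- [CR26] L. Condat, P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
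- [GKKN19] R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. NeurIPS, 2019.
- [HDE24] J. Hu, V. Doshi, D. Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise. AISTATS, 2024.
- [HKM24] S. U. Haque, S. Khodadadian, S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.
- [KKO86] P. Kokotović, H. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control*. 1986.
- [KMN+20] M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. COLT, 2020.
- [KT04] V. Konda, J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. Ann. Appl. Probab., 2004.
- [LR79] T. L. Lai, H. Robbins. Adaptive design and stochastic approximation. Ann. Statist., 1979.
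- [LTE17] Q. Li, C. Tai, W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. ICML, 2017.
- [LWC+26] B. Li et al. Optimal learning-rate schedules under functional scaling laws. Preprint, 2026.
- [Mon02] R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. 2002.
- [MP06] A. Mokkadem, M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. Ann. Appl. Probab., 2006.
- [MT09] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. 2nd ed., 2009.
- [PJ92] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
- [PYZ22] R. Pan, H. Ye, T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. ICLR, 2022.
- [SMP+09] R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.
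- [SV79] D. Stroock, S. R. S. Varadhan. *Multidimensional Diffusion Processes*. 1979.
- [Ven67] J. Venter. An extension of the Robbins-Monro procedure. Ann. Math. Statist., 1967.
- [Wei87] C. Z. Wei. Multivariate adaptive stochastic approximation. Ann. Statist., 1987.

## Appendix A. Notation and Standard Facts

The constants $c,C>0$ may change from line to line. We write $G=(G^y,G^x)$ and $\mathcal F_k=\sigma(O_0,\dots,O_{k-1})$. The *slow curve* is $g(s)=(e^{-s\Delta},0)$. Since $(I,-A_{12}A_{22}^{-1})A=(\Delta,0)$, its speed is $\|g'(s)\|_*=v(s)$.

Along a horizontal path, direct differentiation gives
$$H:=G^y-G^xA_{22}^{-1}A_{21}\quad\Longrightarrow\quad \dot H=-\beta G^y\Delta. \tag{4}$$

Linear singular perturbation theory [KKO86, Ch. 2], applied to $A^\top$, gives the following under Assumption 1. For all large $\kappa$ we have $\|e^{-sAD^\kappa}\|\le Ce^{-cs}$, and for each $s>0$,
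$$(I,0)\,e^{-sAD^\kappa}\to e^{-s\Delta}(I,-A_{12}A_{22}^{-1})\qquad(\kappa\to\infty). \tag{5}$$
In particular, $-A_\kappa$ is Hurwitz for large $\kappa$.

A *warm-up* uses $D_k=\beta D^\kappa/(k+K_0)$, where $-A_\kappa$ is Hurwitz and $\beta,K_0$ are large. Apply (2) with all of $z$ as the slow variable and a decoupled dummy fast variable. It shows that $k\,\mathbb E|e_k|^2$ has a finite limit independent of $e_0$. Since $e_k$ is affine in $e_0$, the convergence is uniform for bounded $e_0$.

For adaptive rules we put
$$Z_k=\sqrt n\,e_k,\qquad a_k=\sqrt n\,\eta_k,\qquad \Pi_k=A^{-1}n^{-1/2}\sum_{j<k}\tilde b(O_j).$$
Then (3) reads $Z_n-\Pi_n\to0$ in probability.

Let $\hat z=(\hat y,\hat x)$ solve $\sum_{k<n_0}(A(O_k)\hat z-b(O_k))=0$, with $\hat z=0$ if this system is singular. If $n-n_0\le2\varepsilon n$, the law of large numbers and Chebyshev's inequality give
$$\sqrt n(\hat z-z^*)=\Pi_n+O_P(\sqrt\varepsilon)+o_P(1). \tag{6}$$

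## Appendix B. Proofs of the Results in the Main Paper

The lemmas used here are stated and proved in Appendix C.

### Proof of Theorem 1

**(a)** Pass to a subsequence along which $n\mathcal R_n\to V<\infty$. Fix $\varepsilon\in(0,1)$. Let $S$ be given by Lemma 3 for $\varepsilon$ and the length bound $\sqrt V+1$. We will choose a large integer $B$ and then $\delta\ll1/B$. The constants below depend on $S$ but not on $B$, $\delta$ or $n$.

Choose $K\ge1$ so that, for $k\ge K$, we have $D_k\in\mathcal K$ and the three $\delta$-conditions of Lemma 4 hold. Let $k_0\ge K$ be the smallest index with $\sum_{k_0\le k<n}\beta_k\le S+1$, and apply that lemma.

Since $\sum\omega_k\le C$, some residue class modulo $B$ carries at most $C/B$ of this sum. Partition $[k_0,n]$ at the indices in that class. Inequality (8), with all $u_j=1$, gives
$$\sum_j\|\bar G_{k_{j+1}}-\bar G_{k_j}\|_*\le(1+C\delta)\sqrt{n\mathcal R_n}+C(\delta+1/B).$$

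Put $\bar D_j=\sum_{k_j\le k<k_{j+1}}D_k$. Then $\bar D_j\in\mathcal K$ and $\|\bar D_j\|\le B\delta$. The total variation of $(\bar G_k)$ is at most $C$. Hence both relations
$$\bar G_{k_j}=\bar G_{k_{j+1}}(I-\bar D_jA)+r_j',\qquad \bar G_{k_j}=\bar G_{k_{j+1}}e^{-\bar D_jA}+r_j''$$
hold with $\sum_j(\|r'_j\|+\|r_j''\|)\le CB\delta$.

Let $G$ be the horizontal path that uses the controls $\bar D_j$ in reverse order, each for unit time. Write $G_j$ for its vertex corresponding to $k_j$. Lemma 1, applied to the difference, gives
$$\max_j\|G_j-\bar G_{k_j}\|+\sum_j\|(G_{j+1}-\bar G_{k_{j+1}})\bar D_j\|\le CB\delta.$$
On the $j$th piece, the speed of $G$ is $\|G_{j+1}\bar D_je^{-tA\bar D_j}\Gamma^{1/2}\|_F$, and $e^{-tA\bar D_j}=I+O(B\delta)$. Therefore
$$\operatorname{length}(G)\le(1+C\delta)\sqrt{n\mathcal R_n}+C(B\delta+1/B)\le\sqrt V+\varepsilon$$
for suitable $B,\delta$ and large $n$.

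If $k_0>K$, the slow time of $G$ is at least $S$, so $G$ enters the $\varepsilon$-ball by Lemma 3. If $k_0=K$, Lemma 4(iii) bounds the endpoint of $G$ by $2^K\sqrt{d\mathcal R_n}+CB\delta$, which we can make at most $\varepsilon$. In both cases a horizontal path of length at most $\sqrt V+\varepsilon$ reaches the $\varepsilon$-ball. Letting $\varepsilon\to0$ gives $\ell(\mathcal K)\le\sqrt V$.

**(b)** The constant control $D^\kappa$ shows that $\ell=\ell(\mathcal K)$ is finite. Take a horizontal path of length less than $\ell+\varepsilon$ whose endpoint has norm at most $\varepsilon$. Subdivide it finely, and rescale time so that piece $j$ lasts one unit and has control $D^{(j)}$.

The speed is piecewise continuous. For a fine enough subdivision, we can therefore choose $\lambda_j>0$ that bound the speed on piece $j$ and satisfy $\sum\lambda_j\le\ell+\varepsilon$.

Run a warm-up until $k_0=\lceil\varepsilon n\rceil$, so that $\mathbb E|e_{k_0}|^2\le C/(\varepsilon n)$. Then traverse the pieces in reverse order. Give piece $j$ a number $n_j\sim(1-\varepsilon)n\lambda_j/\sum_i\lambda_i$ of steps, each with $D_k=D^{(j)}/n_j$. For small $n$, use the warm-up throughout. By Lemma 5, this is a plan.

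Multiply expansion (9) by $L$. The coefficient of $e_{k_0}$ tends to the endpoint of the path. Because autocovariances decay geometrically, the noise term has second moment at most $(1+o(1))\sum_j\lambda_j^2/n_j$. Hence
$$\limsup_n\sqrt{n\mathcal R_n}\le\frac{\ell+\varepsilon}{\sqrt{1-\varepsilon}}+C\sqrt\varepsilon,$$
where $C$ does not depend on $\varepsilon$. ∎

### Proof of Corollary 2

In $\mathcal K[\kappa,\kappa]$, every horizontal path follows $Le^{-sA_\kappa}$. This gives the formula. Since $e^{-sA_\kappa}D^\kappa=D^\kappa e^{-sAD^\kappa}$, (5) and dominated convergence give $\ell(\mathcal K[\kappa,\kappa])\to\ell_\infty$.

Clearly $\ell(\mathcal K[\kappa,\infty])\le\ell(\mathcal K[\kappa,\kappa])$. For the reverse bound, fix $S$. By Lemma 2, every path in $\mathcal K[\kappa,\infty]$ stays within $C/\kappa$ of $g$ up to slow time $S$. For large $\kappa$, it cannot approach zero before then. Its length is thus at least that of any fixed polygon inscribed in $g|_{[0,S]}$, less $o(1)$ as $\kappa\to\infty$. Take the supremum over polygons and over $S$. The last claim follows from Theorem 1(a). ∎

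### Proof of Theorem 3

Assume $V=\limsup n\mathcal R_n<\infty$. On windows $[k_0,n]$ of bounded slow time, Lemmas 1, 2 and 4(i) give
$$\bar G_k=g\Big(\sum_{k\le j<n}\beta_j\Big)+o(1)\qquad(k_0\to\infty). \tag{7}$$
If $\sum\beta_k$ were finite, (7) would contradict Lemma 4(iii) for a fixed large $k_0$ and $n\to\infty$. So $\sum\beta_k=\infty$.

Fix $h>0$ and $J\ge2$. Let $n_i$ be the first $n$ with $\sum_{k<n}\beta_k\ge ih$. Put
$$N_i=n_{i+1}-n_i,\qquad\gamma_i=\log(n_{i+1}/n_i),\qquad c_j=\|g(jh)-g((j-1)h)\|_*>0.$$
Apply (8) to the partition $n_{i-J}<\dots<n_i$. Take the weights proportional to $c_j/N_{i-j}$, with maximum one. By (7), the left side of (8) is bounded away from zero, and the additive errors tend to zero. Hence
$$n_i\mathcal R_{n_i}\ge(1-o(1))\sum_{j=1}^Jc_j^2\frac{n_i}{N_{i-j}}=(1-o(1))\sum_{j=1}^Jc_j^2\,\frac{\exp(\gamma_{i-j+1}+\dots+\gamma_{i-1})}{1-e^{-\gamma_{i-j}}}.$$

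The term $j=2$ shows that $(\gamma_i)$ is bounded. Replace each denominator by the larger number $\gamma_{i-j}$. Each summand is then a convex function of the $\gamma$'s, because its logarithm is convex.

Average over $i$, and let $\bar\gamma$ be a limit point of the Cesàro means of $(\gamma_i)$. Jensen's inequality shows that $\bar\gamma>0$ and that, with $\beta_{(h)}=h/\bar\gamma$,
$$V\ge\beta_{(h)}\sum_{j=1}^Jh\,(c_j/h)^2e^{(j-1)h/\beta_{(h)}}.$$

Now let $h\to0$ with $J=\lceil h^{-2}\rceil$. The terms with $(j-1)h\in[1,2]$ give $V\ge c\beta_{(h)}e^{1/\beta_{(h)}}$. So $\beta_{(h)}$ has a limit point $\beta\in(0,\infty)$, and Fatou's lemma yields $V\ge\beta\int_0^\infty v^2e^{s/\beta}ds$.

Since $\Gamma_\Delta\succ0$, this integral is finite exactly when $-(\Delta-I/(2\beta))$ is Hurwitz. It then equals $\operatorname{tr}\Sigma^y(\beta)$, by the integral formula for the Lyapunov equation. ∎

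### Proof of Proposition 4

Identify $\mathbb R^2$ with $\mathbb C$. Let $r=(\log2)/(2\pi)$, $a=-r-i$ and $\Delta=\epsilon+i$, and take
$$A=\begin{pmatrix}a&1\\a-\Delta&1\end{pmatrix}.$$
Use independent additive noise with $\Gamma=I$. Then $v(s)=2e^{-\epsilon s}$, so $\ell_\infty=2/\epsilon$.

*Constant ratios.* The reciprocals of the two eigenvalues of $A_\kappa$ sum to $(a+\kappa)/(\kappa\Delta)$. The real part of this number has the sign of $\epsilon(\kappa-r)-1$. So for $\kappa\le1/\epsilon$, some eigenvalue has nonpositive real part. Its eigenvector has a nonzero $y$-component because $A_{12}=1$. Thus $Le^{-sA_\kappa}$ stays away from zero, and $\ell(\mathcal K[\kappa,\kappa])=\infty$.

For $\kappa>1/\epsilon$, Lemma 2 shows that the path stays within $C_S\epsilon$ of $(e^{-is},0)$ on each interval $[0,S]$. Its length therefore tends to infinity as $\epsilon\to0$, uniformly in such $\kappa$.

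*Alternating ratios.* Set $\epsilon=0$. Apply $(\beta,\alpha)=(1,0)$ for time $2\pi$, and then $(0,1)$ for time $T$. As $T\to\infty$, the resulting map tends to a complex rank-one map. By (4), its nonzero eigenvalue is
$$1-\Delta\,\frac{1-e^{-2\pi a}}a=\frac r{r+i},$$
which has modulus less than one.

Fix a large $T$. The map is then a contraction in some norm. It remains one when $(1,0)$ is replaced by $(1,\kappa_0)$, provided $\kappa_0$ and $\epsilon$ are small. Repeating the cycle gives a path to zero of uniformly bounded length. ∎

### Proof of Theorem 5

**Scalar matrices.** If $A=aI$, take $\eta_k=1/(a(k+1))$. Then
$$ne_n=a^{-1}\sum_{k<n}\big[\tilde b(O_k)-(A(O_k)-A)e_k\big].$$
Since $\mathbb E|e_k|^2\to0$ by (2), this gives (3).

**The case $d\le4$.** Fix a small $\varepsilon$ and take $w$ from Lemma 6. Run a warm-up until $n_0=\lfloor(1-\varepsilon)n\rfloor$ and compute $\hat z$. Put $U_k=\sqrt n(z_k-\hat z)$. From time $n_0$, use $\eta_k=1/(n\,w(U_k))$ until $|U_k|<\varepsilon$, and use $\eta_k=0$ afterwards.

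Both $U_{n_0}$ and $p=\sqrt n(\hat z-z^*)$ are tight, uniformly in $\varepsilon$. Condition on their values. By the diffusion approximation for Markov chains [SV79, Ch. 11], $U_{n_0+\lfloor nt\rfloor}$ converges weakly, locally uniformly in these values, to the solution of
$$dU=\frac1{w(U)}\big(-A(U+p)\,dt+\Gamma^{1/2}dB\big).$$
By Girsanov's theorem and Pinsker's inequality, its law on $[0,\varepsilon]$ is within $C|p|\sqrt\varepsilon$ in total variation of the law with $p=0$.

Entering an open ball is an open event in path space. Lemma 6 therefore gives
$$\lim_{\varepsilon\to0}\liminf_n\mathbb P(|U_n|<\varepsilon)=1,$$
uniformly over $|e_0|\le1/\varepsilon$. Let $\varepsilon=\varepsilon_n\to0$ slowly enough that this convergence and the bound on the steps both hold. Then (6) gives (3).

**The case $d\ge5$ with $A$ not scalar.** Change coordinates so that $\Gamma=I$, and let $Y_k=Z_k-\Pi_k$. We show that $Y$ moves away from zero with positive probability and then fails to return.

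Put $r=4\|A^{-1}\|_F$, $R=5r$, $N=\lfloor\varepsilon n\rfloor$ and $n_0=n-N$. Choose $K$ with $\mathbb P(|\Pi_{n_0}|\le K)\ge1/2$, and work on this event. Let $\tau$ be the first $k\ge n_0$ with $|Y_k|\ge R\sqrt\varepsilon$ or $|\Pi_k-\Pi_{n_0}|\ge1$.

Choose a unit vector $u$ that is not an eigenvector of $A^\top$. There is $c_1>0$ such that, whatever the step size,
$$\sigma_k:=|(n\eta_kI-A^{-\top})u|\ge c_1(1+n\eta_k).$$
Let $X_k=u^\top Y_k/\sqrt\varepsilon$. We have
$$Y_{k+1}-Y_k=n^{-1/2}(n\eta_kI-A^{-1})\tilde b(O_k)-\eta_kA(O_k)Z_k.$$
For small $\varepsilon$ and $k<\tau$, we have $|Z_k|\le K+2$. The increment of $X_k$ is then uniformly $o(1)$. Its conditional second moment is $(1+o(1))\sigma_k^2/N$, and its conditional mean is at most $C\sqrt\varepsilon\,\sigma_k/N\le\sigma_k/N$ in absolute value.

For fixed $\lambda\ge12/c_1$ and large $n$, Taylor expansion shows that
$$\exp\big(\lambda X_k-\lambda^2c_1^2(k-n_0)/(5N)\big)$$
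is a submartingale up to $\tau$. On $\{\tau>n_0\}$, optional stopping gives
$$e^{-\lambda R}\le e^{\lambda(R+1)}\,\mathbb P(\tau\le n\mid\mathcal F_{n_0})+e^{\lambda R-\lambda^2c_1^2/5}.$$
For large $\lambda$, this yields $\mathbb P(\tau\le n\mid\mathcal F_{n_0})\ge p_0>0$, with $p_0$ independent of $\varepsilon$.

By Doob's inequality, $\max_k|\Pi_k-\Pi_{n_0}|\ge1$ has conditional probability at most $C\varepsilon$. So for small $\varepsilon$, with probability at least $p_0/4$,
$$\tau\le n,\qquad |Y_\tau|\ge R\sqrt\varepsilon,\qquad|\Pi_\tau|\le K+1.$$

On this event, apply Lemma 7 from time $\tau$, with $p=\Pi_\tau$ and $\varrho=r\sqrt\varepsilon$. For small $\varepsilon$, Gronwall's inequality gives $\mathbb E[F_n\mid\mathcal F_\tau]\le2/(R^2\varepsilon)+C\varepsilon$. Therefore
$$\mathbb P(|Z_n-\Pi_\tau|\le\varrho\mid\mathcal F_\tau)\le2\varrho^2\,\mathbb E[F_n\mid\mathcal F_\tau]\le\tfrac4{25}+C\varepsilon^2\le\tfrac14.$$
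Chebyshev's inequality gives $\mathbb P(|\Pi_n-\Pi_\tau|>\varrho/2\mid\mathcal F_\tau)\le1/4$. Hence $\mathbb P(|Y_n|\ge\varrho/2)\ge p_0/8$ for all large $n$, and (3) fails. ∎

### Proof of Theorem 6

In this proof, $v(s)=\|e^{-sA}\Gamma^{1/2}\|_F$ and $\ell=\int_0^\infty v$. The constants $c,C$ depend only on $\Lambda$, and $o(\cdot)$ refers to $n\to\infty$ with the problem fixed. We may assume $\theta<1$ and $d\ge5$.

The hypotheses give $c\le\ell^2/d\le C$. They also give $S=S(\Lambda,\theta)$ with $(\int_0^Sv)^2\ge(1-\theta/4)\ell^2$.

Let $f_k=(1+Z_k^\top\Gamma^{-1}Z_k/d)^{-1}\in(0,1]$. Apply Lemma 7 in whitened coordinates, with $p=0$ and $\varrho^2=d$, and sum over $k$. This gives $\mathbb E\sum_ka_k^2f_k^2\le C$. Choose $E_0=E_0(\Lambda,\theta)$ so that the event $\Omega_0=\{\sum a_k^2f_k^2\le E_0\}$ has probability at least $1-\theta/4$.

Choose $\varepsilon=\varepsilon(\Lambda,\theta)$ so small that $f_k\le2\varepsilon$ implies $|e^{-sA}Z_k|^2\ge\ell^2$ for all $s\in[0,S]$.

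Let $I_k$ be the $\mathcal F_k$-measurable indicator of $\{f_k>\varepsilon,\ \sum_{j\le k}a_j^2f_j^2\le E_0\}$, and put $T_k=\sum_{j<k}I_j\eta_j$. Then $\sum I_ka_k^2\le E_0/\varepsilon^2$. By Cauchy-Schwarz, $T_n\le\bar T:=\sqrt{E_0}/\varepsilon$. When $I_k=1$,
$$Z_{k+1}Z_{k+1}^\top=e^{-\eta_kA}Z_kZ_k^\top e^{-\eta_kA^\top}+a_k^2\Gamma+N_k+o(a_k^2),$$
where $N_k=a_k(\tilde b(O_k)Z_k^\top+Z_k\tilde b(O_k)^\top)+o(a_k)$ is a martingale difference.

Put $Q_s=e^{-sA^\top}e^{-sA}/d$. For each fixed $t\in[0,\bar T]$,
$$M_k(t)=\sum_{j<k}I_j\operatorname{tr}(Q_{t-T_{j+1}}N_j)$$
is a martingale, and so is $\partial_tM_k(t)$. Let $C'$ denote constants depending only on $\Lambda$ and $\theta$. We have $\|Q_s\|+\|\partial_sQ_s\|\le C'/d$ for $|s|\le\bar T$, and $I_j|Z_j|^2\le C'd$. Both martingales therefore have variance at most $C'/d+o(1)$.

Doob's inequality and the bound $\sup_t|M_k(t)|\le|M_k(0)|+\int_0^{\bar T}|\partial_tM_k(t)|\,dt$ now give
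$$\mathbb E M^*\le C'/\sqrt d+o(1),\qquad M^*:=\sup_{k,t}|M_k(t)|.$$

Work on $\Omega_0$. If $f_n\le\varepsilon$, then $|Z_n|^2\ge\ell^2$. Otherwise, let $k_0$ be the smallest index such that $f_k>\varepsilon$ throughout $[k_0,n]$. Since $f_0\to0$ and the increments of $f$ are uniformly $o(1)$, we have $f_{k_0}\le2\varepsilon$.

Telescope $Z_k^\top Q_{T_n-T_k}Z_k$ over $[k_0,n]$. With $T=T_n-T_{k_0}$, we get
$$|Z_n|^2\ge|e^{-TA}Z_{k_0}|^2+n\sum_{k_0\le k<n}\eta_k^2\,v(T_n-T_{k+1})^2-2dM^*-o(1).$$
If $T\le S$, the first term is at least $\ell^2$. If $T>S$, Cauchy-Schwarz bounds the second term below by $(\int_0^Sv)^2-o(1)$. Taking expectations,
$$\liminf_n\mathbb E|Z_n|^2\ge(1-\theta/4)^2\ell^2-C'\sqrt d.$$
Since $\ell^2\ge cd$, the claim holds for large $d$. ∎

### Proof of Theorem 7

Fix a small $\varepsilon$ and a large $m$. Run a warm-up until $n_0=\lfloor(1-2\varepsilon)n\rfloor$ and compute $\hat z$. Let $p$ be the minimum-norm solution of $A_{12}p=\sqrt n(y_{n_0}-\hat y)$. This vector is tight.

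For the next $\varepsilon n$ steps, use $\beta_k=0$ and $\alpha_k=m^2/n$. Inspect $X=\sqrt n(x_k-\hat x)/m$ every $\lfloor n/m^2\rfloor$ steps. Set $\alpha_k=0$ from the first inspection at which $|X-p|<\varepsilon$.

By Lemma 5 and the Markov chain central limit theorem, the unstopped inspected values converge as $n\to\infty$. Their limit consists of the integer-time values of
$$dX=-\big(A_{22}X+O_P(1/m)\big)dt+(\Gamma^x)^{1/2}dB,\qquad X(0)=O_P(1/m),$$
where the shift in the drift is constant in time. This is a nondegenerate, ergodic Ornstein-Uhlenbeck process, and there are about $\varepsilon m^2$ inspections. So the probability of success tends to one as $m\to\infty$.

In the last $\varepsilon n$ steps, use $\alpha_k=0$ and $\beta_k=1/(m\varepsilon n)$. By Lemma 5,
$$\sqrt n(y_n-y_{n_0})=-A_{12}X+O_P\big(1/(m\sqrt\varepsilon)\big)+o_P(1).$$
On the success event, $\sqrt n(y_n-\hat y)$ is therefore $O(\varepsilon)$ up to the same errors. Let $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$, and choose a diagonal sequence as in Theorem 5. Equation (6) completes the proof. ∎

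### Proof of Corollary 8

Diagonalize the symmetric matrix $\Delta$. Then $v(s)^2=\sum_i\lambda_i^2\Sigma^*_{ii}e^{-2\lambda_is}$. Put $\psi(s)=(s+1/\lambda_{\max})e^{\lambda_{\min}s}$. We have
$$\int_0^\infty v^2\psi\le2\operatorname{tr}\Sigma^*,\qquad\int_0^\infty\frac1\psi\le1+\log(1+\chi).$$
Cauchy-Schwarz gives the first bound. For the second, $\beta>1/(2\lambda_{\min})$ and $\operatorname{tr}\Sigma^y(\beta)\ge\int v^2=\frac12\operatorname{tr}(\Delta\Sigma^*)$. ∎

## Appendix C. Lemmas

### C.1 Technical lemmas

In Lemmas 1, 2 and 4, the constants depend only on the problem and on $S$.

**Lemma 1.** *Suppose $\sum\beta_k\le S$ and $\max\|D_k\|$ is sufficiently small. If $E_k=E_{k+1}(I-D_kA)+r_k$ for $k_0\le k<n$, then*
$$\max_k\|E_k\|+\sum_k\|E_{k+1}D_k\|\le C\Big(\|E_n\|+\sum_k\|r_k\|\Big).$$
*The same holds with $e^{-D_kA}$ in place of $I-D_kA$.*

**Lemma 2.** *Let $L=(I,0)$ and $\kappa\ge1$. Every horizontal path in $\mathcal K[\kappa,\infty]$ satisfies $\|G(t)-g(s(t))\|\le C/\kappa$ while $s(t)\le S$. For fixed $A_{22}$, the constant is uniform over bounded $A$.*

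**Lemma 3.** *Under Assumption 3, for all $R,\varepsilon>0$ there is $S$ such that every horizontal path in $\mathcal K$ with length at most $R$ and slow time at least $S$ enters $\{\|G\|\le\varepsilon\}$.*

**Lemma 4.** *Consider a plan, and let $1\le k_0<n$ with $\sum_{k_0\le k<n}\beta_k\le S$. Let $\delta$ be sufficiently small. Suppose that for $k_0\le k<n$ we have $\|D_k\|\le\delta$ and $\sup_{|e_0|\le1}\mathbb E|e_k|^2\le\delta^2$, and that the law of $O_{k-1}$ is within $\delta$ of $\mu$ in total variation. Then there are deterministic matrices $\bar G_k,r_k$ and numbers $\omega_k\in[0,C\delta]$ with the following properties.*

*(i) $\bar G_n=L$ and $\bar G_k=\bar G_{k+1}(I-D_kA)+r_k$. Moreover, $\sum\|r_k\|\le C\delta$ and $\sum\|\bar G_{k+1}D_k\|\le\sum\omega_k\le C$.*

*(ii) For every partition $k_0<\dots<k_J=n$ and all $u_j\in[0,1]$,*
$$\sum_{j<J}u_j\|\bar G_{k_{j+1}}-\bar G_{k_j}\|_*\le(1+C\delta)\Big(\mathcal R_n\sum_{j<J}u_j^2(k_{j+1}-k_j)\Big)^{1/2}+C\delta+C\sum_{j<J}\omega_{k_j}. \tag{8}$$

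*(iii) $\|\bar G_{k_0}\|\le2^{k_0}\sqrt{d\,\mathcal R_n}+C\delta$.*

**Lemma 5.** *Suppose $\mathbb E|e_{k_0}|^2=O(1/n)$. On $[k_0,n)$, let the $D_k$ be deterministic, of size $O(1/n)$, and constant on each of a bounded number of intervals. Put $\Phi_{k,j}=(I-D_{k-1}A)\cdots(I-D_jA)$. Then, uniformly in $k\in[k_0,n]$, we have $\mathbb E|e_k|^2=O(1/n)$ and*
$$e_k=\Phi_{k,k_0}e_{k_0}+\sum_{k_0\le j<k}\Phi_{k,j+1}D_j\tilde b(O_j)+O_{L^2}(1/n). \tag{9}$$

**Lemma 6.** *Let $d\le4$, $\Gamma\succ0$ and $-A$ be Hurwitz. For each $\varepsilon>0$ there is a smooth function $w$, bounded between two positive constants, with the following property. From any initial point with $|u|\le1/\varepsilon$, the diffusion*
$$dU=w(U)^{-1}\big(-AU\,dt+\Gamma^{1/2}dB\big)$$
*enters $\{|U|<\varepsilon\}$ before time $\varepsilon$ with probability at least $1-\varepsilon$.*

**Lemma 7.** *In the setting of Theorem 5, let $d\ge5$ and $\Gamma=I$. Fix $\varrho,K>0$. For $|p|\le K$, put $F_k=(|Z_k-p|^2+\varrho^2)^{-1}$. For all large $n$, whenever $a_k\le\delta_n$,*
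$$\mathbb E[F_{k+1}-F_k\mid\mathcal F_k]\le-\frac{d-4}4a_k^2F_k^2+\frac{8\|A\|^2(1+|p|^2F_k)}{(d-4)\,n}.$$

### C.2 Proof of technical lemmas

**Proof of Lemma 1.** The Lyapunov equation for $A_{22}$ provides a norm $\nu$ with $\nu(X(I-\alpha A_{22}))\le(1-c\alpha)\nu(X)$ for small $\alpha$. For a large constant $m$, the quantity $V_k=\|E_k^y\|+m\,\nu(E_k^x)$ satisfies
$$V_k\le(1+C\beta_k)V_{k+1}-\alpha_k\|E^x_{k+1}\|+C\|r_k\|.$$
Gronwall's inequality bounds $\max V_k$, and summation then bounds $\sum\alpha_k\|E^x_{k+1}\|$. Also $\sum\beta_k\|E_{k+1}^y\|\le S\max V_k$.

Using $e^{-D_kA}$ adds $O(\|D_k\|\,\|E_{k+1}D_k\|)$ to $r_k$. For small steps, this is absorbed by the left side. ∎

**Proof of Lemma 2.** Lemma 1, applied to a fine subdivision, shows that $G$ is bounded. Hence $\frac d{dt}\nu(G^x)\le-c\alpha\nu(G^x)+C\beta$. Since $\alpha\ge\kappa\beta$ and $G^x(0)=0$, we get $\|G^x\|\le C/\kappa$.

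By (4), $dH/ds=-H\Delta+O(1/\kappa)$ with $H(0)=I$. Gronwall's inequality completes the proof. ∎

**Proof of Lemma 3.** The constants here may depend on $R$ and $\kappa_-$. The speed of the path is $\|GD\Gamma^{1/2}\|_F$, and $\dot G^y=-GD\binom{A_{11}}{A_{21}}$. By the range condition, $G^y$ has total variation at most $C$. In particular, it is bounded.

Since $\Gamma^x\succ0$, we also have $\alpha\|G^x\|\le C(\|\dot G\|_*+\beta\|G^y\|)$. So on any slow-time interval $I$,
$$\int_I\|G^x\|\,ds\le C+C\int_I\|G^y\|\,ds. \tag{10}$$

Take $S=m^2$ and split $[0,S]$ into $m$ intervals of length $m$. On one of them, say $I$, the variation of $G^y$ is at most $C/m$. By (10), the first and last thirds of $I$ each contain a time at which $G^x$, and hence $H$, is bounded by $C$.

By (4), the integral of $G^y$ between these two times is bounded by $C$. Therefore $\|G^y\|\le C/m$ throughout $I$. Using (10) again gives a time in $I$ with $\|G^x\|\le C/m$. Now take $m$ large. ∎

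**Proof of Lemma 4.** *Construction.* By the Markov property,
$$\mathbb E[Le_n\mid\mathcal F_k]=G_k(O_{k-1})e_k+h_k(O_{k-1})$$
for deterministic functions $G_k,h_k$ on the state space. They satisfy $G_n=L$, $h_n=0$, $G_k=P\phi_k$ and $h_k=P\psi_k$, where
$$\phi_k=G_{k+1}(\cdot)\big(I-D_kA(\cdot)\big),\qquad \psi_k=h_{k+1}(\cdot)+G_{k+1}(\cdot)D_k\tilde b(\cdot).$$
Put $\bar G_k=\mu(G_k)$, $\tilde G_k=G_k-\bar G_k$ and $W_k=\bar G_{k+1}D_k$, with $W_k=0$ for $k\ge n$.

*(i)* The stated recursion holds with $r_k=-\mu(\tilde G_{k+1}D_kA(\cdot))$, and
$$\tilde G_k=(P-\mu)\big[\tilde G_{k+1}-W_kA(\cdot)-\tilde G_{k+1}D_kA(\cdot)\big].$$
The operator $P-\mu$ is a strict contraction in a suitable norm. Fix $\rho<1$ larger than its contraction factor. For small $\delta$,
$$\max_o\|\tilde G_k(o)\|\le C\omega_k,\qquad\omega_k:=\sum_{i\ge0}\rho^i\|W_{k+i}\|.$$
Thus $\sum\|r_k\|\le C\delta\sum\|W_k\|$. Apply Lemma 1 and absorb this term, to get $\max\|\bar G_k\|+\sum\|W_k\|\le C$. This proves (i) and the bound $\omega_k\le C\delta$.

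*(ii)* Write $\partial_kf=f(O_k)-Pf(O_{k-1})$, which vanishes for constant $f$. The $k$th increment of the martingale $\mathbb E[Le_n\mid\mathcal F_k]$ is
$$m_k=(\partial_k\phi_k)e_k+\partial_k\psi_k.$$
Since $\phi_k=\bar G_{k+1}+O(\omega_k)$, the first term has $L^1$ norm at most $C\delta\omega_k$. Unrolling the recursion for $h_k$ gives
$$\psi_k=\sum_{i\ge0}W_{k+i}P^i\tilde b+\text{constant}+O\Big(\delta\sum_{i\ge0}\rho^i\omega_{k+i+1}\Big).$$

Let $\zeta_k=\partial_k\sum_{i\ge0}P^i\tilde b$, and let $C_i$ be the stationary expectation of $\partial_k(P^i\tilde b)\,\zeta_k^\top$. Then $\|C_i\|\le C\rho^i$. Also $\sum_iC_i=\Gamma$, because $\zeta_k$ is the martingale part of $\tilde b(O_k)$ in the Poisson decomposition. Since the law of $O_{k-1}$ is $\delta$-close to $\mu$,
$$\sum_k\Big\|\mathbb E[m_k\zeta_k^\top]-\sum_{i\ge0}W_{k+i}C_i\Big\|\le C\delta. \tag{11}$$

Put $V_j=\sum_{k_j\le k<k_{j+1}}W_k$. Exchanging the order of summation gives
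$$\sum_{k_j\le k<k_{j+1}}\ \sum_{i\ge0}W_{k+i}C_i=V_j\Gamma+O(\omega_{k_j}+\omega_{k_{j+1}}). \tag{12}$$

Choose $U_j$ with rows in the range of $\Gamma$ such that $\|U_j\Gamma^{1/2}\|_F\le1$ and $\operatorname{tr}(V_j\Gamma U_j^\top)=\|V_j\Gamma^{1/2}\|_F$. Then $\|U_j\|\le C$. The test vector
$$\Xi=\sum_ju_jU_j\sum_{k_j\le k<k_{j+1}}\zeta_k$$
satisfies $\mathbb E|\Xi|^2\le(1+C\delta)\sum_ju_j^2(k_{j+1}-k_j)$. By orthogonality of martingale increments, (11) and (12),
$$\mathbb E\langle Le_n,\Xi\rangle=\sum_ju_j\|V_j\Gamma^{1/2}\|_F+O\Big(\delta+\sum_{j<J}\omega_{k_j}\Big).$$
By (i), $V_jA=\bar G_{k_{j+1}}-\bar G_{k_j}$ up to errors of total size $C\delta$. Cauchy-Schwarz now gives (8).

*(iii)* Let $\Psi=(I-D_{k_0-1}A(O_{k_0-1}))\cdots(I-D_0A(O_0))$. By Definition 1, its smallest singular value is at least $2^{-k_0}$. Comparing the initial errors $e_0$ and $-e_0$ shows that $\mathbb E|G_{k_0}(O_{k_0-1})\Psi e_0|^2\le\mathcal R_n$ for every unit vector $e_0$. Sum over an orthonormal basis and use $\|\tilde G_{k_0}\|\le C\delta$. ∎

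**Proof of Lemma 5.** Put $\tilde A(o)=A(o)-A$. The exact remainder in (9) is $-\sum_j\Phi_{k,j+1}D_j\tilde A(O_j)e_j$. The weights $\Phi_{k,j+1}D_j$ have size $O(1/n)$ and total variation $O(1/n)$ in $j$.

The additive sum in (9) is $O_{L^2}(n^{-1/2})$, so Gronwall's inequality gives $e_k=O_{L^2}(n^{-1/2})$. Consequently, $e_{j+1}-e_j=O_{L^2}(1/n)$.

With $\hat A=\sum_{i\ge0}P^i\tilde A$, write
$$\tilde A(O_j)=\partial_j\hat A+P\hat A(O_{j-1})-P\hat A(O_j).$$
The martingale part contributes $O_{L^2}(1/n)$ to the remainder. By summation by parts, so does the rest. ∎

**Proof of Lemma 6.** Let $\Sigma$ solve $A\Sigma+\Sigma A^\top=\Gamma$, and put $q=u^\top\Sigma^{-1}u$. For $\theta\in(0,1/4]$ and $\lambda=\theta^{1/\theta}$, define
$$w(u)=\frac{2\theta}{1+q}+2\lambda,\qquad \pi(u)=(1+q)^{-\theta}e^{-\lambda q}.$$
The diffusion $U$ is a time change of
$$dX=-w(X)AX\,ds+\Gamma^{1/2}dB,$$
and its original clock is $t=\int w(X_s)^2ds$. We show that $X$ reaches $\mathcal B=\{|u|<\varepsilon\}$ before this clock has advanced much.

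We have $\nabla\pi=-w\pi\Sigma^{-1}u$, and $J=A\Sigma-\Gamma/2$ is skew-symmetric. The probability flux is
$$-w\pi Au-\tfrac12\Gamma\nabla\pi=J\nabla\pi,$$
which is divergence-free. So $\pi$ is an integrable invariant density for $X$. Because $d\le4$,
$$\int w^2\pi\,du\le C\int_0^\infty\Big(\frac{\theta^2}{(1+q)^{2+\theta}}+\frac{\lambda^2e^{-\lambda q}}{q^\theta}\Big)q^{d/2-1}dq\le C\theta+C\lambda^{2-d/2+\theta}\le C\theta.$$

The chain $(X_j)_{j\in\mathbb N}$ has a positive transition density and a finite invariant measure, so it is positive Harris recurrent. Let $\tau$ be the first integer $j\ge1$ with $X_j\in\mathcal B$. Kac's formula [MT09, Thm. 10.0.1] gives
$$\int_{\mathcal B}\pi(u)\,\mathbb E_u\int_0^\tau w(X_s)^2ds\,du=\int w^2\pi\,du\le C\theta. \tag{13}$$

Let $\varphi_\theta(x)$ be the expected clock time, starting from $x$, until the first integer $j\ge0$ with $X_j\in\mathcal B$. As $\theta\to0$, we have $\pi\to1$ uniformly on $\mathcal B$. So (13) implies $\varphi_\theta(X_1)\to0$ in probability when $X_0$ is uniform on $\mathcal B$.

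Since $\sup w\to0$, Girsanov's theorem shows that the law of $X_1$ given $X_0=u$ tends to $N(u,\Gamma)$ in total variation, locally uniformly in $u$. It follows that $\varphi_\theta\to0$ in Lebesgue measure on bounded sets.

Applying the same approximation again, $\varphi_\theta(X_1)\to0$ in probability, uniformly over $|X_0|\le1/\varepsilon$. The first unit of time costs at most $\sup w^2$. By Markov's inequality, the clock time needed to reach $\mathcal B$ tends to zero in probability, uniformly over these initial points. Take $\theta$ small. ∎

**Proof of Lemma 7.** The function $F(u)=(|u|^2+\varrho^2)^{-1}$ satisfies
$$|\nabla F|\le2F^{3/2},\qquad \operatorname{tr}\nabla^2F=-2dF^2+8|u|^2F^3\le-2(d-4)F^2.$$
Its second and third derivatives are $O(F^2)$ and $O(F^{5/2})$.

Suppose $|e_k|\le c_0$ for a small constant $c_0$. The increment $Z_{k+1}-Z_k=a_k(\tilde b(O_k)-A(O_k)e_k)$ is $O(a_k)=o(1)$. Its conditional mean is $-a_kAZ_k/\sqrt n$, and its conditional second moment is $a_k^2(I+O(c_0))$. For small $c_0$ and large $n$, Taylor's formula bounds the drift of $F_k$ by
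$$\frac{2a_kF_k^{3/2}\|A\|\,|Z_k|}{\sqrt n}-\frac{d-4}2a_k^2F_k^2\ \le\ \frac{4\|A\|^2F_k|Z_k|^2}{(d-4)n}-\frac{d-4}4a_k^2F_k^2.$$
The claim follows from $F_k|Z_k|^2\le2+2|p|^2F_k$.

If $|e_k|>c_0$, then $F_k=O(1/n)$ and $|e_{k+1}-e_k|\le C\eta_k|e_k|$. Both $|F_{k+1}-F_k|$ and $a_k^2F_k^2$ are then $o(1/n)$, so the inequality holds in this case too. ∎
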